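\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sumN}{\sum_{i=1}^n}

\title{A short proof of the sufficientness characterization of measure-valued P\'olya urn sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Sariev and Savov proved that an exchangeable process is a measure-valued P\'olya sequence (MVPS) as soon as each of its predictive distributions is a convex combination, with non-random weights, of the marginal law and the sample average of a fixed probability kernel. We give a half-page proof of their theorem from first principles. All the weights are determined by one correlation coefficient, and two elementary inequalities show that this coefficient equals the first weight. No decomposition of the kernel and no structure theory for urns is needed. As a by-product, the case of equality shows that the kernel is a regular conditional distribution, and exchangeability can be replaced by a condition on pairs of observations.
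\end{abstract}

\section{Introduction}

Among nonparametric priors, the Dirichlet process can be recognized from the way it predicts. Take an exchangeable sequence $(X_n)_{n\geq1}$ with $X_1\sim\nu$, write $\delta_x$ for the point mass at $x$, and suppose there are numbers $a_n\in(0,1)$ with
\begin{equation}\label{eq:dirichlet}
\PP(X_{n+1}\in\cdot\mid X_1,\ldots,X_n)=(1-a_n)\nu(\cdot)+\frac{a_n}{n}\sumN\delta_{X_i}(\cdot),\qquad n\geq1.
\end{equation}
Regazzini \cite{regazzini1978} and Lo \cite{lo1991} showed that, for non-degenerate $\nu$, the weights must be $a_n=n/(\theta+n)$ for some $\theta>0$. The sequence is then generated by the urn of Blackwell and MacQueen \cite{blackwell1973}, and its prior is a Dirichlet process. Assumptions that single out a model by restricting the form of its predictions are known as ``sufficientness'' postulates. The first of them is due to W.~E.~Johnson; see \cite{zabell1982} for its history and \cite{fortini2024} for a survey of later developments.

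Sariev and Savov \cite{sariev2023} let an observation $x$ contribute an arbitrary probability measure $R_x$ to the forecast, which leads to the rule
\begin{equation}\label{eq:rule}
\PP(X_{n+1}\in\cdot\mid X_1,\ldots,X_n)=(1-a_n)\nu(\cdot)+\frac{a_n}{n}\sumN R_{X_i}(\cdot),\qquad n\geq1.
\end{equation}
According to their main result \cite[Theorem 3.1]{sariev2023}, exchangeability again leads to the weights $n/(\theta+n)$, so that the process is a \textit{measure-valued P\'olya sequence} (MVPS). Much is known about exchangeable MVPSs \cite{berti2023,chorbadzhiyska2025,sariev2024}, but that theory takes the urn form of the weights as given, and we know of no proof of the characterization other than the original one.

The proof in \cite{sariev2023} first compares one-step and two-step predictions. This produces a kernel identity $R^2=(1-c^*)R+c^*\nu$, for a constant $c^*$, and a recursion for the weights, whose solution stays in $(0,1)$ only if $c^*\leq0$. To rule out $c^*<0$, each $R_x$ is split into its singular and absolutely continuous parts with respect to $\nu$. If singular parts are present, their mass is nearly maximized over an absorbing set of full measure. If they are absent, a functional equation for the densities is extracted from the joint law of three observations.

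Our purpose is to replace all of this by a computation with one real function, $g(x)=R_x(B)-\nu(B)$, where the set $B$ is fixed. If $\rho$ is the correlation between $g(X_1)$ and $g(X_2)$, then multiplying \eqref{eq:rule} by $g(X_1)$ and taking expectations gives
\[a_n\bigl(1+(n-1)\rho\bigr)=na_1.\]
Now $\rho\geq a_1$ because the weights stay below one, and $\rho\leq a_1$ because, with probability $1-a_1$, the second observation is a fresh draw from $\nu$. The theorem follows.

The ingredients have precedents. Reading the weight of a linear predictor off second moments is the basic calculation of credibility theory and linear Bayes estimation, see B\"uhlmann \cite{buhlmann1967} and Ericson \cite{ericson1969}, and also \cite{diaconis1979,jewell1974}. Obtaining one inequality from $a_n<1$ as $n\to\infty$ is an idea we keep from \cite{sariev2023}, whose constant is related to ours by $\rho=a_1(1-c^*)$. The other inequality amounts to the familiar fact that the Dirichlet form of a stationary Markov kernel is non-negative. What we add is the choice of $g(X_1)$ as the test variable. It turns the unknown constant into a correlation, for which the bound that required the case analysis in \cite{sariev2023} takes one line.

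Section \ref{sec:model} fixes the terminology. Section \ref{sec:results} contains the theorem and a complement obtained from the same computation, and both are proved in Section \ref{sec:proofs}.

\section{The model}\label{sec:model}

\subsection{Preliminaries}

As in \cite{sariev2023}, the observations take values in a Polish space $\XX$ with Borel $\sigma$-algebra $\mathcal{X}$. A sequence $(X_n)_{n\geq1}$ is \textit{exchangeable} if its law is unchanged when finitely many terms are permuted. A \textit{probability kernel} $R$ on $\XX$ is a family $(R_x)_{x\in\XX}$ of probability measures such that $x\mapsto R_x(B)$ is measurable for each $B\in\mathcal{X}$. We write $\sigma(R)$ for the $\sigma$-algebra generated by these maps.

Identities such as \eqref{eq:rule} are required to hold almost surely (a.s.) for each fixed $B\in\mathcal{X}$. Likewise, ``$R_x=\nu$ for $\nu$-almost every (a.e.) $x$'' means that, for each $B$, we have $R_x(B)=\nu(B)$ for $\nu$-a.e.\ $x$. Since $\mathcal{X}$ is generated by a countable algebra, the null sets can be chosen independently of $B$, so these statements are equivalent to the corresponding equalities of measures.

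Given a probability measure $\nu$ and a $\sigma$-algebra $\mathcal{G}\subseteq\mathcal{X}$, we call $R$ a \textit{regular conditional distribution} (r.c.d.) for $\nu$ given $\mathcal{G}$ if $\sigma(R)\subseteq\mathcal{G}$ and
\begin{equation}\label{eq:rcd}
\int_AR_x(B)\,\nu(dx)=\nu(A\cap B)\qquad\text{for all }A\in\mathcal{G},\ B\in\mathcal{X}.
\end{equation}

\subsection{Exchangeable MVPS}

Fix $\theta>0$, a probability measure $\nu$ and a probability kernel $R$. The process $(X_n)_{n\geq1}$ is an MVPS$(\theta,\nu,R)$ if $X_1\sim\nu$ and
\begin{equation}\label{eq:mvps}
\PP(X_{n+1}\in\cdot\mid X_1,\ldots,X_n)=\frac{\theta\nu(\cdot)+\sumN R_{X_i}(\cdot)}{\theta+n},\qquad n\geq1.
\end{equation}
It records the colors drawn from an urn that starts with composition $\theta\nu$ and receives $R_x$ whenever the color $x$ comes up. Equation \eqref{eq:mvps} is exactly \eqref{eq:rule} with $a_n=n/(\theta+n)$. The following criterion for exchangeability is due to Berti et al. It is used only for the last assertion of Proposition \ref{prop:pairs}, and plays no part in the proof of Theorem \ref{thm:main}.

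\begin{theorem}[Theorem 7 in \cite{berti2023}]\label{thm:berti}
If $R$ is a r.c.d.\ for $\nu$ given some sub-$\sigma$-algebra of $\mathcal{X}$, then every \textnormal{MVPS}$(\theta,\nu,R)$ is exchangeable.
\end{theorem}

\section{Results}\label{sec:results}

We begin with the characterization of Sariev and Savov.

\begin{theorem}[Theorem 3.1 in \cite{sariev2023}]\label{thm:main}
Suppose that $(X_n)_{n\geq1}$ is exchangeable, that $X_1\sim\nu$, and that \eqref{eq:rule} holds for a probability kernel $R$ and constants $a_n\in(0,1)$. Put $\theta:=a_1^{-1}-1$. Then $(X_n)_{n\geq1}$ is an \textnormal{MVPS}$(\theta,\nu,R)$. Furthermore,
\begin{equation}\label{eq:weights}
a_n=\frac{n}{\theta+n}\qquad\text{for all }n\geq1,
\end{equation}
unless $R_x=\nu$ for $\nu$-a.e.\ $x$. In that degenerate case the process is i.i.d., and \eqref{eq:rule} holds for every choice of weights, \eqref{eq:weights} included.
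\end{theorem}

\begin{remark}
The statement in \cite{sariev2023} does not mention the degenerate case, although the proof there treats it separately and concludes, as we do, that the process is an i.i.d.\ MVPS. In this case \eqref{eq:weights} can only mean that the weights \textit{may be taken} of that form: an i.i.d.\ sequence satisfies \eqref{eq:rule} with $R_x\equiv\nu$ and $a_n\equiv1/2$.
\end{remark}

The proof passes to the limit $n\to\infty$ once. The next example shows that no finite number of the conditions $a_n\in(0,1)$ would be enough.

\begin{example}[Finite horizon]
Fix $N\geq2$, a real number $\alpha>N$, and a probability measure $\nu$ that is not a point mass. The Blackwell--MacQueen sequence, given by \eqref{eq:dirichlet} with weights $n/(\alpha+n)$, is exchangeable. Its predictive distributions can also be written as \eqref{eq:rule} with
\[R_x=\frac{\delta_x+\nu}{2}\qquad\text{and}\qquad a_n=\frac{2n}{\alpha+n}.\]
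Here $a_1,\ldots,a_N\in(0,1)$, yet $n/(a_1^{-1}-1+n)=2n/(\alpha-1+2n)$ differs from $a_n$ for every $n\geq2$.
\end{example}

\subsection{The kernel and a weaker hypothesis}

Exchangeability enters our argument only through its consequence
\begin{equation}\label{eq:pairs}
X_2\overset{d}{=}X_1\qquad\text{and}\qquad(X_1,X_n)\overset{d}{=}(X_1,X_2)\quad\text{for all }n\geq2.
\end{equation}
This condition also holds, for instance, for the conditionally identically distributed (c.i.d.) sequences of \cite{berti2004}. Examining the case of equality in the bound $\rho\leq a_1$ then identifies the kernel.

\begin{proposition}\label{prop:pairs}
Theorem \ref{thm:main} remains true when exchangeability is replaced by \eqref{eq:pairs}. Under these hypotheses, $R$ is a r.c.d.\ for $\nu$ given $\sigma(R)$, and $(X_n)_{n\geq1}$ is in fact exchangeable.
\end{proposition}

For processes already known to satisfy \eqref{eq:mvps}, the representation of $R$ under exchangeability is due to \cite[Theorem 3.7]{sariev2024}, with a simplified derivation in \cite[Corollary 2.7]{chorbadzhiyska2025}, and the passage from c.i.d.\ to exchangeable is \cite[Proposition 4.15]{chorbadzhiyska2025}. Proposition \ref{prop:pairs} gives both conclusions without prescribing the weights.

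\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $B\in\mathcal{X}$, consider the bounded function $g(x):=R_x(B)-\nu(B)$. In terms of $g$, the rule \eqref{eq:rule} reads
\begin{equation}\label{eq:centered}
\EE\bigl[\ind_B(X_{n+1})-\nu(B)\mid X_1,\ldots,X_n\bigr]=\frac{a_n}{n}\sumN g(X_i).
\end{equation}
Each $X_i$ has law $\nu$, so taking expectations with $n=1$ gives $\int g\,d\nu=0$.

If $g=0$ $\nu$-a.e.\ for every $B$, we are in the degenerate case. The right-hand side of \eqref{eq:centered} then vanishes a.s.\ whatever the weights, so the process is i.i.d.\ and satisfies \eqref{eq:rule} for all weights, hence also \eqref{eq:mvps}. Otherwise, fix $B$ with $v:=\int g^2\,d\nu>0$, and set
\[\rho:=\frac{1}{v}\,\EE[g(X_1)g(X_2)].\]

\noindent\textit{Step 1: the weights in terms of $\rho$.} Multiply \eqref{eq:centered} by $g(X_1)$ and take expectations. Since $(X_1,X_i)\overset{d}{=}(X_1,X_2)$ for $i\geq2$, we obtain
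\[\EE\bigl[g(X_1)\bigl(\ind_B(X_2)-\nu(B)\bigr)\bigr]=\frac{a_n}{n}\bigl(1+(n-1)\rho\bigr)v.\]
The left-hand side does not depend on $n$, and for $n=1$ the right-hand side is $a_1v$. Therefore,
\begin{equation}\label{eq:key}
1+(n-1)\rho=\frac{na_1}{a_n}\qquad\text{for all }n\geq1.
\end{equation}

\noindent\textit{Step 2: $\rho=a_1$.} As $0<a_n<1$, equation \eqref{eq:key} gives $1+(n-1)\rho>na_1$. Dividing by $n$ and letting $n\to\infty$, we get $\rho\geq a_1$. On the other hand, by \eqref{eq:rule} with $n=1$,
\begin{equation}\label{eq:joint}
\PP(X_1\in dx,X_2\in dy)=(1-a_1)\,\nu(dx)\nu(dy)+a_1\,\nu(dx)R_x(dy).
\end{equation}
Integrating $(g(x)-g(y))^2$, discarding the last term, and using $\int g\,d\nu=0$, we find
\begin{equation}\label{eq:square}
2v(1-\rho)=\EE\bigl[(g(X_1)-g(X_2))^2\bigr]\geq(1-a_1)\iint(g(x)-g(y))^2\,\nu(dx)\nu(dy)=2v(1-a_1),
\end{equation}
so that $\rho\leq a_1$.

With $\rho=a_1$, equation \eqref{eq:key} becomes $n/a_n=a_1^{-1}+n-1=\theta+n$. This is \eqref{eq:weights}, and substituting it into \eqref{eq:rule} yields \eqref{eq:mvps}.
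\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pairs}]
The preceding proof used exchangeability only to know that $X_i\sim\nu$ and $(X_1,X_i)\overset{d}{=}(X_1,X_2)$ for $i\geq2$. Both facts follow from \eqref{eq:pairs}, which proves the first assertion.

Let $(U,V)$ be a pair with law $\nu(dx)R_x(dy)$. Take any $B\in\mathcal{X}$, and define $g$ and $v$ as above. The identity $\int g\,d\nu=0$ says that $\PP(V\in B)=\nu(B)$; thus, $V\sim\nu$. If $v=0$, then $g(U)=g(V)=0$ a.s. If $v>0$, then $\rho=a_1$ and \eqref{eq:square} is an equality, so the discarded term $a_1\EE[(g(U)-g(V))^2]$ is zero. In either case,
\[R_U(B)=R_V(B)\qquad\text{a.s.}\]

We finish with a standard argument on invariant sets. The sets $A\in\mathcal{X}$ for which $\ind_A(U)=\ind_A(V)$ a.s.\ form a $\sigma$-algebra. By the last display, it contains $\{x:R_x(B)\leq t\}$ for all $B\in\mathcal{X}$ and $t\in\mathbb{R}$, and hence it contains $\sigma(R)$. Consequently, for $A\in\sigma(R)$ and $B\in\mathcal{X}$,
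\[\int_AR_x(B)\,\nu(dx)=\PP(U\in A,V\in B)=\PP(V\in A\cap B)=\nu(A\cap B),\]
which is \eqref{eq:rcd} with $\mathcal{G}=\sigma(R)$. Since $(X_n)_{n\geq1}$ is an MVPS$(\theta,\nu,R)$, it is exchangeable by Theorem \ref{thm:berti}.
\end{proof}

\end{document}
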